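# Minimax Estimation of the Local Variance Function under Additional Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local variance function is estimated from $n$ observations whose dependent variables carry additional errors, restricted only by their average size $\delta$. We assume a bounded dependent variable, Hölder smooth regression and local variance functions of any orders, and an arbitrary design distribution on $[0,1]^d$. The minimax $L_2$-rate is determined as a function of $n$ and $\delta$. The bounds match up to constants if the regression function has smoothness at most one or if $d\le4$, and up to a factor $n^{\varepsilon}$ in all cases. A single estimate attains the rate for all $\delta$. For rough regression functions the rate contains a mixed term which can exceed both the error-free rate and $\delta$ by a power of $n$. Thus small errors are necessarily amplified, and for irregular designs this happens even if they are independent. For errors measured in mean square, the best rate compatible with a bound that is additive in $\delta$ is exactly the rate known from equidistant design.

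*Key words:* local variance function, measurement error, outliers, random design, minimax rate of convergence, minimum distance estimate, moment matching.

## 1 Introduction

Consider independent and identically distributed (i.i.d.) random vectors $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ with values in $[0,1]^d\times[-1,1]$. The distribution $\mu$ of $X$ is unknown and arbitrary. The regression function and the local variance function are
$$m(x)=\mathbf E\{Y|X=x\},\qquad \sigma^2(x)=\mathbf E\{(Y-m(X))^2|X=x\}.$$
Estimation errors are measured in the norm $\|\cdot\|_\mu$ of $L_2(\mu)$.

In the model of additional measurement errors, due to Kohler [7], one observes
$$\overline D_n=\{(X_1,\overline Y_1),\dots,(X_n,\overline Y_n)\}$$
in place of the sample. The errors $\overline Y_i-Y_i$ need not be centered or independent, and they may depend on the whole sample. Only their size
$$\Delta_n=\Big(\frac1n\sum_{i=1}^n|\overline Y_i-Y_i|^s\Big)^{1/s}$$
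is restricted. Here $1\le s<\infty$ is fixed. The usual choice is $s=2$, and $s=1$ covers outliers.

Kohler showed that least squares estimates of $m$ keep their rate of convergence when the errors are small. Ferrario [6] studied local averaging estimates of $\sigma^2$ for arbitrary $\mu$. She obtained the rate $n^{-1/(d+2)}$ for exact data and Lipschitz continuous $m$ and $\sigma^2$, and she treated consistency when $\Delta_n\to0$. This leaves the question of how accurately $\sigma^2$ can be estimated from $\overline D_n$.

For exact data much more is known. Let $m$ and $\sigma^2$ have smoothness $p$ and $q$. On an equidistant grid the minimax rate is
$$n^{-\frac q{2q+d}}+n^{-\frac{2p}d},\tag{1}$$
see Wang et al. [14] and Cai et al. [2]. Random design allows faster rates, because it contains a few exceptionally close pairs (Robins et al. [10]). Shen et al. [12] found the random design rate for $d=1$. For constant $\sigma^2$, $1<p<d/4$ and design densities bounded away from zero and infinity, Dobriban et al. [4] and Aronow and Lopatto [1] attained $n^{-2(p+1)/(d+4)}$, and [1] shows that this exponent is optimal. None of these papers allows measurement errors.

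We determine the minimax rate in the presence of such errors. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, let $\mathcal H^\alpha(C)$ consist of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by $C$ and whose derivatives of order $k$ are Hölder continuous with exponent $\alpha-k$ and constant $C$. Fix $p,q>0$ and $C\ge1$. Let $\mathcal D$ be the class of distributions of $(X,Y)$ for which $m$ has a version in $\mathcal H^p(C)$ and $\sigma^2$ has a version in $\mathcal H^q(C)$. For $0\le\delta\le1$ put
$$R_n(\delta)=\inf_{\overline\sigma_n^2}\ \sup\ \big(\mathbf E\|\overline\sigma_n^2-\sigma^2\|_\mu^2\big)^{1/2}.$$
The infimum is over all estimates based on $\overline D_n$. The supremum is over $\mathcal D$ and over all errors with $\mathbf E\Delta_n^s\le\delta^s$. We write $R_n^{\rm iid}(\delta)$ when the supremum is restricted to i.i.d. triples $(X_i,Y_i,\overline Y_i)$.

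With $b=\min\{p,1\}$ define
$$r_n=\max\Big\{n^{-\frac q{2q+d}},\ n^{-\frac{2p+2b}{d+4b+2bd/q}}\Big\},\qquad A_n(\delta)=\big(\delta^{bs}n^{-p}\big)^{\frac2{d+2bs}},$$
$$\psi_n(\delta)=r_n+\delta^{\min\{1,s/2\}}+A_n(\delta).\tag{2}$$
Our main result is that, for every $\varepsilon>0$, all large $n$ and all $\delta\in[0,1]$,
$$n^{-\varepsilon}\psi_n(\delta)\le R_n^{\rm iid}(\delta)\le R_n(\delta)\le c\,\psi_n(\delta).$$
If $p\le1$ or $d\le4$, then $R_n(\delta)$ has the exact order $\psi_n(\delta)$.

To interpret (2), set
$$\rho_n=n^{-2p/d},\qquad p_0=\frac{dq}{4q+2d}<\min\Big\{\frac d4,\frac q2\Big\}.$$
Two observations, valid for any $b>0$, will be used repeatedly.

- The second exponent in $r_n$ is the mediant of $2p/d$ and $2b/(4b+2bd/q)=q/(2q+d)$. So the second term gives the maximum exactly when $p\le p_0$, and then $r_n\le\rho_n$.
- $A_n(\delta)$ is a weighted geometric mean of $\delta$ and $\rho_n$.

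Hence
$$\psi_n(\delta)\asymp n^{-\frac q{2q+d}}+\delta^{\min\{1,s/2\}}\qquad\text{if }p\ge p_0\text{ or }\delta\ge\rho_n.\tag{3}$$
This includes the Lipschitz case of [6].

For $p<p_0$ and $s=2$ there are three regimes. With $\delta_n=(nr_n^{d/q})^{-1/2}$, the rate is $r_n$ for $\delta\le\delta_n$, it is $A_n(\delta)$ for $\delta_n\le\delta\le\rho_n$, and it is $\delta$ for $\delta\ge\rho_n$. Since $\delta_n$ is polynomially smaller than $r_n$, errors far below the attainable accuracy already destroy it. For example, let $d=q=1$ and $p=1/10$. Then $r_n=n^{-1/4}$, this rate is lost once $\delta\gg n^{-3/8}$, and errors of size $n^{-1/4}$ make the rate $n^{-3/14}$. The reason is that the gain over (1) comes from a small fraction of the observations, and the errors may be concentrated there.

Section 2 constructs the estimate and proves the upper bound. Section 3 gives the lower bounds that are sharp up to constants, and shows that (1) is the best rate in a bound additive in $\delta$. Section 4 proves the lower bound for independent errors and all $p$. Throughout, $n\ge2$, and $c$ denotes positive constants which may change from line to line and depend only on $d,p,q,C,s$.

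## 2 Local Variance Estimation with Additional Measurement Errors

If $p>p_0$, then $\mathcal H^p(C)\subset\mathcal H^{p_0}(C')$ for some $C'\ge C$, and we use the estimate belonging to $p_0$ and $C'$. By (3) and the boundedness of the estimate, nothing is lost. So in this section we may assume $p\le p_0$. Then
$$4p<d,\qquad nr_n^{2+d/q}\ge1,\qquad r_n^{\,d+4b+2bd/q}=n^{-2p-2b}.\tag{4}$$

Let $D$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $p$. A *contrast* is a unit vector $w\in\mathbb R^n$ with at most $D+2$ nonzero entries. Put
$$\operatorname{bias}(w)=\sup_{f\in\mathcal H^p(C)}\Big(\sum_iw_if(X_i)\Big)^2.$$
For a Borel set $B$ let $N_B$ be the number of $i$ with $X_i\in B$. For an integer $1\le M\le N_B$ choose, as a function of the design alone, contrasts $w^1,\dots,w^M$ with disjoint supports in $\{i:X_i\in B\}$ which minimize $\max_j\operatorname{bias}(w^j)$. For $y\in[-1,1]^n$ and a function $g$ define the local average
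$$T_{B,M}(y,g)=\frac1M\sum_{j=1}^M\Big[\Big(\sum_iw^j_iy_i\Big)^2-\sum_i(w^j_i)^2g(X_i)\Big].$$

Let $\mathcal T=\{2^jr_n:j=0,1,\dots\}\cap(0,C]$. For $t\in\mathcal T$ let $\mathcal G_t$ be a smallest $t$-net of $\mathcal H^q(C)$ in the supremum norm. By Kolmogorov and Tikhomirov [8], $\log|\mathcal G_t|\le ct^{-d/q}$. Let $\mathcal B_t$ be the family of sets
$$\{x:3t<g(x)-g'(x)\le12t\},\qquad g,g'\in\mathcal G_t,$$
and put $\ell_t=\lceil\log(n^2|\mathcal T||\mathcal G_t|^2)\rceil$. Since $r_n\le t\le C$ and $r_n$ is a negative power of $n$,
$$\ell_t\le c(t^{-d/q}+\log n)\le c(r_nt)^{-d/(2q)}\le cr_n^{-d/q}.\tag{5}$$

Let $c_0,c_1$ be the constants of Lemma 2.3 below. Call $(y,g)\in[-1,1]^n\times\mathcal H^q(C)$ *compatible* if
$$|T_{B,M}(y,g)|\le c_1\Big(\frac M{N_B}\Big)^{2b/d}N_B^{-2p/d}+(D+2)\sqrt{\frac{\ell_t}M}\tag{6}$$
for all $t\in\mathcal T$, $B\in\mathcal B_t$ and integers $M$ with $\ell_t\le M\le c_0N_B$. The compatible pairs form a compact set. Define
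$$(\widetilde Y,\overline\sigma_n^2)\in\operatorname*{arg\,min}_{(y,g)\text{ compatible}}\ \sum_{i=1}^n|\overline Y_i-y_i|^s,\tag{7}$$
with $\overline\sigma_n^2=0$ if no compatible pair exists. All minimizers are selected measurably.

Contrasts of minimal bias are used in [4]. The projection (7) follows the minimum distance principle of Donoho and Liu [5], and testing on sets defined by a net goes back to Yatracos [16]. The estimate uses $p,q,C,s$, but neither $\mu$ nor the size of the errors. It is not designed for fast computation.

**Theorem 2.1** *For every distribution in $\mathcal D$ there is an event of probability at least $1-4/n$, determined by the error-free sample, on which*
$$\|\overline\sigma_n^2-\sigma^2\|_\mu\le c\,\psi_n(\Delta_n)$$
*holds simultaneously for all $(\overline Y_1,\dots,\overline Y_n)\in\mathbb R^n$. Moreover, if $\delta\in[0,1]$ and $\mathbf E\Delta_n^s\le\delta^s$, then*
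$$\mathbf E\int|\overline\sigma_n^2(x)-\sigma^2(x)|^2\mu(dx)\le c\,\psi_n(\delta)^2.$$

The proof rests on two lemmas. The first corrects the difference of a close pair by polynomial interpolation, as in [1] and [4]. Those papers need a design density bounded from above and below. We replace this assumption by the following theorem of Warren [15] and Pollack and Roy [9]: $N$ real polynomials of degree at most $k$ on $\mathbb R^d$ take at most $c(d,k)N^d$ sign vectors in $\{-1,0,1\}^N$.

**Lemma 2.2** *There is $c_2\in(0,1]$ with the following property. Let $Z_1,\dots,Z_{D+2}$ be i.i.d. with any distribution on a cube of side length $h$ in $[0,1]^d$, and let $0<\eta\le1$. With probability at least $c_2\eta^d$ there is a unit vector $w\in\mathbb R^{D+2}$ with*
$$\sup_{f\in\mathcal H^p(C)}\Big|\sum_iw_if(Z_i)\Big|\le c\,\eta^bh^p.$$

**Proof** Let $\phi(z)\in\mathbb R^D$ be the vector of monomials of degree less than $p$. Let $\Phi$ be the matrix with columns $\phi(Z_3),\dots,\phi(Z_{D+2})$, and let $\Phi^+$ be its Moore–Penrose inverse. Put $\lambda(z)=\Phi^+\phi(z)$. Let $G$ be the set of $z$ in the cube with $\Phi\lambda(z)=\phi(z)$ and $\|\lambda(z)\|\le\sqrt D$.

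The $D+1$ vectors $\phi(Z_2),\dots,\phi(Z_{D+2})$ are linearly dependent. Dividing a linear relation by its largest coefficient shows that one of them is a combination of the others with coefficients in $[-1,1]$. By symmetry this holds for $\phi(Z_2)$ with probability at least $1/(D+1)$. Since $\lambda(Z_2)$ is the solution of least norm, $\mathbf P\{Z_2\in G\}\ge1/(D+1)$.

Fix $Z_3,\dots,Z_{D+2}$ and divide $G$ into classes according to the integers $\lfloor\lambda_j(z)/\eta\rfloor$, $j\le D$, and $\lfloor z_i/(\eta h)\rfloor$, $i\le d$. On $G$ these integers are determined by the signs of at most $c/\eta$ polynomials of bounded degree. So there are at most $c\eta^{-d}$ classes. By the Cauchy–Schwarz inequality and then Jensen's inequality, $Z_1$ and $Z_2$ fall into a common class with probability at least
$$c\eta^d\,\mathbf E\big\{\mathbf P\{Z_2\in G|Z_3,\dots,Z_{D+2}\}^2\big\}\ge c_2\eta^d.$$

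In that case put $\widetilde w=(1,-1,\lambda(Z_2)-\lambda(Z_1))$. Then $\sum_i\widetilde w_i\phi(Z_i)=0$, the last $D$ entries of $\widetilde w$ are at most $\eta$ in absolute value, and $\|Z_1-Z_2\|\le\sqrt d\,\eta h$. Subtracting from $f$ its Taylor polynomial at $Z_1$ gives
$$\Big|\sum_i\widetilde w_if(Z_i)\Big|\le c(\eta h)^p+c\eta h^p\le c\eta^bh^p.$$
Since $\|\widetilde w\|\ge1$, normalization completes the proof. ∎

**Lemma 2.3** *There are $c_0\in(0,1)$ and $c_1>0$ such that, for every $\mu$, every Borel set $B$ and every integer $M\ge1$,*
$$\mathbf P\Big\{M\le c_0N_B,\ \ \max_{j\le M}\operatorname{bias}(w^j)>c_1(M/N_B)^{2b/d}N_B^{-2p/d}\Big\}\le e^{-M}.$$

**Proof** Put $c_0=c_2/(16(D+2))$. Condition on $\{i:X_i\in B\}$, and suppose that $N=N_B\ge M/c_0$. Partition $[0,1]^d$ into at most $N/(2D+4)$ congruent cubes of side length $h\le cN^{-1/d}$. Condition also on the cube to which each of the $N$ points belongs.

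Within each cube, form as many disjoint blocks of $D+2$ indices as possible. There are at least $N/(2D+4)$ blocks. They are independent, and each consists of i.i.d. points. Apply Lemma 2.2 with $\eta^d=M/(c_0N)$. The expected number of successful blocks is at least $8M$. By Chernoff's bound, fewer than $M$ succeed with probability at most $e^{-M}$. Any $M$ successful blocks give contrasts with disjoint supports and the required bias. ∎

**Proof of Theorem 2.1** Given the design, the variables $(\sum_iw^j_iY_i)^2$, $j\le M$, are independent, lie in $[0,D+2]$ and have means
$$\sum_i(w_i^j)^2\sigma^2(X_i)+\Big(\sum_iw_i^jm(X_i)\Big)^2.$$
By Lemma 2.3 and Hoeffding's inequality, the pair $((Y_i),\sigma^2)$ violates any given constraint (6) with probability at most $3e^{-\ell_t}$. By Chernoff's bound,
$$n\mu(B)\le2N_B+8\ell_t\tag{8}$$
fails for a given $B\in\mathcal B_t$ with probability at most $e^{-\ell_t}$. Hence, with probability at least $1-4/n$, the pair $((Y_i),\sigma^2)$ is compatible and (8) holds for all $t\in\mathcal T$ and $B\in\mathcal B_t$. We work on this event. By (7) and the triangle inequality,
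$$\sum_i|\widetilde Y_i-Y_i|^s\le n(2\Delta_n)^s.$$

Let $u=\overline\sigma_n^2-\sigma^2$. We bound its positive part $u_+$; the negative part is treated symmetrically. Approximating both functions by elements of $\mathcal G_t$, we find $B_t\in\mathcal B_t$ with
$$\{5t<u\le10t\}\subset B_t\subset\{t<u\le14t\}.$$
Since $u\le2C$,
$$\int u_+^2\,d\mu\le25r_n^2+100\sum_{t\in\mathcal T}t^2\mu(B_t).\tag{9}$$
Every point lies in at most four of the sets $B_t$. So the numbers $e_t=\sum_{i:X_i\in B_t}|\widetilde Y_i-Y_i|^s$ satisfy
$$\sum_te_t\le cn\Delta_n^s.\tag{10}$$

Fix $t$, write $N=N_{B_t}$, and let $\ell_t\le M\le c_0N$. Each weighted mean $\sum_i(w_i^j)^2u(X_i)$ exceeds $t$. The contrasts involve at most $(D+2)M$ indices, so Hölder's inequality gives
$$\frac1M\sum_j\Big|\Big(\sum_iw_i^j\widetilde Y_i\Big)^2-\Big(\sum_iw_i^jY_i\Big)^2\Big|\le c\Big(\frac{e_t}M\Big)^{1/s}.$$
Applying (6) to both compatible pairs and subtracting, we obtain
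$$t\le2c_1M^{2b/d}N^{-(2p+2b)/d}+c\sqrt{\frac{\ell_t}M}+c\Big(\frac{e_t}M\Big)^{1/s}.\tag{11}$$

Put $V_t=\ell_tt^{-2}+e_tt^{-s}$ and $M=\lceil c_3V_t\rceil$, where $c_3\ge C^2$ is so large that the last two terms of (11) sum to at most $t/2$. Then $\ell_t\le M\le2c_3V_t$. Either $M>c_0N$, or (11) applies. In both cases (8) yields
$$\mu(B_t)\le\frac cn\Big[V_t+\big(V_t^{2b}t^{-d}\big)^{\frac1{2p+2b}}\Big].$$
Insert the two summands of $V_t$ separately and use (4), (5), (10) and $\mu(B_t)\le1$. With $\gamma=(d+2bs)/(2p+2b)$ this gives
$$\mu(B_t)\le c\Big[\Big(\frac{r_n}t\Big)^{2+\frac d{2q}}+\Big(\frac{r_n}t\Big)^{\frac{d+4b}{2p+2b}}+\min\Big\{1,\frac{e_t}{nt^s}\Big\}+\min\Big\{1,\Big(\frac{A_n(\Delta_n)}t\Big)^\gamma\Big\}\Big].$$

We now sum in (9). The first two exponents exceed $2$ by (4), so these terms contribute at most $cr_n^2$.

By (10), the third term contributes at most $c\Delta_n^s$ if $s\le2$. If $s>2$, splitting the sum at $t=\Delta_n$ gives $c\Delta_n^2$.

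The fourth term contributes at most $cA_n(\Delta_n)^2$ if $\gamma>2$. If $\gamma\le2$, then $s<2$ by (4). In that case Young's inequality and $b\le p$ bound the contribution by
$$c|\mathcal T|A_n(\Delta_n)^\gamma=c|\mathcal T|(\Delta_n^s)^{\frac b{p+b}}n^{-\frac p{p+b}}\le c\Big(\Delta_n^s+\frac{\log^2n}n\Big)\le c(\Delta_n^s+r_n^2).$$
This proves the first assertion.

The powers of $\Delta_n$ in the squared bound have exponents $\min\{2,s\}$ and $4bs/(d+2bs)$, both at most $s$. The second assertion therefore follows from Jensen's inequality, $|u|\le2C$ and $1/n\le r_n^2$. ∎

## 3 Optimal Rate of Convergence

Let $\psi_n^*$ be defined by (2) with $b$ replaced by $p$. For $p\le1$ it equals $\psi_n$.

**Theorem 3.1** *For all large $n$ and all $\delta\in[0,1]$,*
$$R_n(\delta)\ge c\,\psi_n^*(\delta).$$
*Consequently $R_n(\delta)\asymp\psi_n(\delta)$ if $p\le1$, if $p\ge p_0$, or if $\delta\ge\rho_n$. For $d\le4$ this covers all cases.*

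Following [1], we use response distributions whose likelihood is polynomial in the mean. Put
$$L_{u,v}(y)=\frac12\Big(1+3uy+\frac{15}4(u^2+v)(3y^2-1)\Big),\qquad y\in[-1,1].$$
For $|u|,|v|\le1/40$ this is a density with values in $[1/4,3/4]$, mean $u$ and variance $1/3+v$. For all real $u,z$,
$$L_{u,z^2}=\tfrac12(L_{u+z,0}+L_{u-z,0}).\tag{12}$$
If two densities on $[-1,1]$ are at least $1/4$ and differ by at most $\eta$, their distribution functions satisfy
$$|F_2^{-1}(F_1(y))-y|\le8\eta.\tag{13}$$
We call $F_2^{-1}\circ F_1$ the monotone coupling.

Fix a smooth function $\varphi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\varphi^2(x-j)=1$. Let $nh^d\le1$, let $G:[0,1]^d\to[0,1]$ be measurable, and let $a>0$ be at most a small constant depending on $d$. Draw independent uniform signs $\xi_j$. Given these, let the sample be i.i.d. with $X$ uniform on $[0,1]^d$ and
$$Y|X=x\ \sim\ L_{m(x),\,-a^2G(x)^2},\qquad m(x)=aG(x)\sum_j\xi_j\varphi(x/h-j).\tag{14}$$
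The local variance is $1/3-a^2G^2$, whatever the signs are.

Let $k_i$ be the number of $l<i$ with $\|X_l-X_i\|_\infty\le2h$. Given $X_i$, it is binomial with mean at most $4^dnh^d$. Hence
$$\mathbf Ek_i^2+\mathbf Ek_i^s\le cnh^d.\tag{15}$$

**Lemma 3.2** *In the mixture (14) over the signs, the conditional density $f_i$ of $Y_i$ given $X_1,\dots,X_n,Y_1,\dots,Y_{i-1}$ satisfies*
$$\sup_{|y|\le1}|f_i(y)-1/2|\le ca^2k_i.$$

**Proof** Let $S=\{j:\varphi(X_i/h-j)\ne0\}$, and condition also on the signs outside $S$. At most $k_i$ earlier observations have a likelihood that depends on $(\xi_j)_{j\in S}$. Each of these likelihoods lies in $[e^{-ca}/2,e^{ca}/2]$. So the conditional distribution of $(\xi_j)_{j\in S}$ has density at least $e^{-2cak_i}$ with respect to the uniform distribution. Their total variation distance is therefore at most $2cak_i$.

Under uniform signs, $m(X_i)$ has mean $0$ and second moment $a^2G(X_i)^2$. Thus $L_{m(X_i),-a^2G(X_i)^2}(y)-1/2$ has mean zero. It is also bounded by $ca$. So its conditional mean is at most $ca^2k_i$ in absolute value. Averaging over the signs outside $S$ proves the lemma. ∎

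**Proof of Theorem 3.1** We treat the terms of $\psi_n^*$ one at a time. Below, $c_*>0$ is a sufficiently small constant.

*(a) The term $\delta^{\min\{1,s/2\}}$.* Let $Y$ be independent of $X$ with density $L_{0,0}$ or $L_{0,c_*\delta}$. By (13), errors of size at most $\delta$ turn the second model into the first. This gives the bound $c\delta$.

Next let $\mu$ have mass $(\delta/2)^s$ at the origin and the remaining mass at $(1,\dots,1)$. Let $Y$ have density $L_{0,0}$ at the second point, and $L_{0,0}$ or $L_{0,c_*}$ at the origin. Both models belong to $\mathcal D$. Errors confined to the origin turn one into the other, which gives the bound $c\delta^{s/2}$.

*(b) The term $(\delta^s/n)^{2p/(d+2ps)}$.* If $\delta>\rho_n$, it is at most $\delta$, and (a) applies. So let $0<\delta\le\rho_n$. Use (14) with
$$G=1,\qquad h=(\delta^s/n)^{1/(d+2ps)},\qquad a=c_*h^p.$$
Then $nh^d\le1$, and each choice of signs gives a distribution in $\mathcal D$.

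Let $F_i$ be the distribution function of $f_i$, and put $\overline Y_i=2F_i(Y_i)-1$. This is the transformation of Rosenblatt [11]. By Lemma 3.2, $|\overline Y_i-Y_i|\le ca^2k_i$. So (15) gives, for every fixed choice of signs,
$$\mathbf E\Delta_n^s\le ca^{2s}nh^d\le\delta^s.$$
In the mixture, the $\overline Y_i$ are i.i.d. uniform on $[-1,1]$ and independent of the design. Hence $\overline D_n$ is distributed exactly as an error-free sample with $m=0$ and $\sigma^2=1/3$. The true variance is $1/3-a^2$, so $R_n(\delta)\ge a^2/2$.

*(c) The term $t=n^{-q/(2q+d)}$.* Partition $[0,1]^d$ into cubes of side length $H=1/\lfloor t^{-1/q}\rfloor$. Let $G_l$ be rescaled copies of one smooth function with values in $[0,1]$, such that $G_l$ is supported in the $l$-th cube and equals $1$ on the concentric cube of side length $H/2$. For a binary vector $\omega$ put $G_\omega=\sum_l\omega_lG_l$.

The Varshamov–Gilbert bound gives a set $\Omega$ of such vectors with $\log|\Omega|\ge cH^{-d}$ and $\int(G_\omega^2-G_{\omega'}^2)^2dx\ge c$ for distinct members. By Fano's inequality, the probability of misidentifying $\omega$ is bounded away from zero if each data distribution has Kullback–Leibler divergence at most $\frac14\log|\Omega|$ from one fixed distribution. See [13], Chapter 2, for both facts. As the fixed distribution we use the uniform one.

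Take $X$ uniform and $Y|X=x\sim L_{0,-c_*tG_\omega(x)^2}$. The divergence is at most $cc_*^2nt^2=cc_*^2t^{-d/q}$. Thus $R_n(0)\ge ct$.

*(d) The term $t=n^{-4p/(d+4p+2pd/q)}$.* By (c) we may assume $p\le p_0$. Define $H$ and $\Omega$ from this $t$ as in (c), and use (14) with $G=G_\omega$, $h=t^{1/(2p)}$ and $a=c_*h^p$. Then $nh^d=(nt^{2+d/q})^{-1}\le1$. Also $h\le H$, because $2p<q$, so all these distributions belong to $\mathcal D$. By the chain rule, Lemma 3.2 and (15), the divergence of the mixture from the uniform distribution is at most
$$\sum_i\mathbf E\int2\big(f_i(y)-\tfrac12\big)^2dy\le ca^4n^2h^d=cc_*^4t^{-d/q}.$$
Again Fano's inequality gives $R_n(0)\ge ct$.

The remaining assertions follow from Theorem 2.1, (3) and $p_0<d/4$. ∎

For regression one expects a bound of the form "rate plus a multiple of $\delta$". For the local variance, the best such bound has the rate (1) of equidistant design.

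**Corollary 3.3** *Let $s=2$, and let $d,p,q$ be arbitrary. Then*
$$R_n(\delta)\le c\big(n^{-\frac q{2q+d}}+n^{-\frac{2p}d}+\delta\big),\qquad0\le\delta\le1.$$
*Conversely, suppose that $R_n(\delta)\le B(\varepsilon_n+\delta)$ for all $\delta\in[0,1]$, with a constant $B$ and numbers $\varepsilon_n\in(0,1]$. Then there is $c_B>0$ such that $\varepsilon_n\ge c_B(n^{-q/(2q+d)}+n^{-2p/d})$ for large $n$.*

**Proof** The first assertion follows from Theorem 2.1, since $r_n\le n^{-q/(2q+d)}+\rho_n$ and $A_n(\delta)\le\delta+\rho_n$. For the converse apply Theorem 3.1. With $\delta=0$ it gives $B\varepsilon_n\ge cn^{-q/(2q+d)}$. With $\delta=\varepsilon_n$ it gives $2B\varepsilon_n\ge c\,\varepsilon_n^{4p/(d+4p)}\rho_n^{d/(d+4p)}$, so $\varepsilon_n\ge c_B\rho_n$. ∎

## 4 Independent Measurement Errors

The errors in part (b) above depend on neighboring observations. We now show that independent errors lead to the same exponent when the design is irregular, and that the exponent of Theorem 2.1 is optimal also for $p>1$.

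**Theorem 4.1** *Let $d,p,q,s$ be arbitrary and let $\varepsilon>0$. For all large $n$ and all $\delta\in[0,1]$,*
$$R_n^{\rm iid}(\delta)\ge n^{-\varepsilon}\psi_n(\delta).$$

We construct two priors on a small cell of the design space. For $p>1$ we use ideas of Aronow and Lopatto [1]: a change of variance is imitated by random cardinal polynomials, and the necessary weights are realized by randomizing the design. This leaves a defect on configurations with close points. The new step cancels the defect exactly, up to a fixed order, by means of rare cells with heavy atoms, and places all measurement errors in these cells. Our designs are discrete, so the theorem does not imply the lower bound of [1] for bounded densities.

Fix integers $K\ge2$ and $\ell\ge1$. In this section constants may depend on $K$, but not on $\ell$. Let
$$\mathcal X=d^{-1/2}\{0,2^{-\ell},\dots,1-2^{-\ell}\}^d,$$
and let $\gamma$ be the uniform distribution on $\mathcal X$. A measure $\nu$ on $\mathcal X$ is *admissible* if $\nu\ge\gamma$ and $\nu(\mathcal X)\le4$. It is *regular* if $\gamma\le\nu\le4\gamma$.

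For $\Phi:\mathcal X^k\to\mathbb R$, let $\|\Phi\|_\otimes$ be the infimum of $\sum_j\prod_i\|g_{j,i}\|_\infty$ over all finite representations $\Phi(x)=\sum_j\prod_ig_{j,i}(x_i)$. This norm is submultiplicative. If $F$ is smooth with compact support, then for $i\ne j$
$$\sup_{z>0}\big\|F(z(x_i-x_j))\big\|_\otimes\le c_F.\tag{16}$$
Indeed, Fourier inversion writes this function as an integral of functions $\cos(\langle z\zeta,x_i-x_j\rangle+\vartheta(\zeta))$ against a finite measure in $\zeta$ that depends only on $F$. Each of these functions has norm at most $2$.

We write $\|\alpha\|$ for the total variation norm of a signed measure $\alpha$.

**Lemma 4.2** *Let $1\le k\le K$ and let $\Phi:\mathcal X^k\to\mathbb R$ be symmetric. There is a finitely supported signed measure $\alpha$ on the admissible measures with*
$$\int\nu^{\otimes k}\alpha(d\nu)=\Phi\gamma^{\otimes k},\qquad\int\nu^{\otimes l}\alpha(d\nu)=0\quad(0\le l\le K,\ l\ne k).$$
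*It can be chosen to satisfy either one of the following conditions:*

*(i) $\alpha$ is supported on regular measures and $\|\alpha\|\le c\|\Phi\|_\otimes$;*

*(ii) $\|\alpha\|\le c\int|\Phi|\,d\gamma^{\otimes k}$.*

**Proof** Write $\Phi\gamma^{\otimes k}$ as a linear combination of symmetrized products of signed measures $\nu_1,\dots,\nu_k$. For (i), take $\nu_i=g_i\gamma$ with $|g_i|\le1$, and coefficients of absolute sum at most $2\|\Phi\|_\otimes$. For (ii), take Dirac measures, and coefficients of absolute sum $\int|\Phi|\,d\gamma^{\otimes k}$. It suffices to represent one such product.

For $z\in[2,3]\times[0,1/K]^k$ the measure $\nu_z=z_0\gamma+\sum_{i=1}^kz_i\nu_i$ is admissible, and in case (i) it is regular. The power $\nu_z^{\otimes l}$ is a homogeneous polynomial of degree $l$ in $z$. Its coefficient of $z_1\cdots z_k$ is $k!$ times the symmetrized product if $l=k$, and zero otherwise. By Lagrange interpolation, this coefficient of a polynomial of degree at most $K$ is a fixed linear combination of its values at finitely many fixed points $z$. ∎

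Put
$$\tau=c_4\ell^{-K^2}2^{-b\ell},\qquad\kappa=\ell^K2^{-\ell d},$$
with $c_4\in(0,1]$ chosen below. A *state* is a triple $\theta=(\nu,f,v)$, where $\nu$ is admissible, $f$ is a function on $\mathcal X$, and $v\in\{0,\tau^2\}$. It is regular if $\nu$ is. For an amplitude $a>0$ define
$$Q_\theta(dx,dy)=\nu(dx)L_{af(x),a^2v}(y)\,dy.$$

**Lemma 4.3** *If $c_4$ is small enough, there are countably supported probability measures $\pi_0,\pi_1$ on the states such that, for all $a$,*
$$\int Q_\theta^{\otimes k}\pi_0(d\theta)=\int Q_\theta^{\otimes k}\pi_1(d\theta)\qquad(1\le k\le K),\tag{17}$$
*and*
$$\pi_0\{v\ne0\}+\pi_1\{v\ne\tau^2\}\le c\kappa.\tag{18}$$
*Every $f$ that occurs extends to a function on $\mathbb R^d$ which is supported in $\{\|x\|<2\}$ and has Hölder norm of order $p$ at most $c$.*

**Proof** We first construct the following objects:

- symmetric functions $\chi_k:\mathcal X^k\to[0,1]$ with $\int(1-\chi_k)\,d\gamma^{\otimes k}\le c\kappa$;
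- probability measures $\widetilde\pi_0$ and $\widetilde\pi_1$ on the regular states with $v=0$ and $v=\tau^2$, respectively;
- a signed measure $\beta$ on the regular states with $\|\beta\|\le2$.

The measures will be countably supported and will satisfy
$$\int Q_\theta^{\otimes k}\,d(\widetilde\pi_1-\widetilde\pi_0)=(1-\chi_k)\int Q_\theta^{\otimes k}\,d\beta\qquad(1\le k\le K).\tag{19}$$

*The case $p\le1$.* Let $\chi_k$ be the indicator that $x_1,\dots,x_k$ are distinct. Let $\widetilde\pi_1$ be the point mass at $(\gamma,0,\tau^2)$. Let $\widetilde\pi_0$ be the distribution of $(\gamma,f,0)$, where the values of $f$ are independent and uniform on $\{-\tau,\tau\}$. Since $\tau\le2^{-p\ell}$, these functions have the required extensions. By (12), the left side of (19) vanishes at distinct points. So (19) holds with $\beta=\widetilde\pi_1-\widetilde\pi_0$.

*The case $p>1$.* Choose a smooth radial function $\phi\ge0$, supported in $\{1/2\le\|z\|\le2\}$, with $\sum_{l\ge0}\phi(2^lz)=1$ for $0<\|z\|\le1$. For an array $\mathbf l$ of nonnegative integers $l_{ij}=l_{ji}$, $i\ne j$, put
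$$\phi_{\mathbf l}(x)=\prod_{i<j}\phi\big(2^{l_{ij}}(x_i-x_j)\big).$$
Let $\chi_k$ be the sum of $\phi_{\mathbf l}$ over all $\mathbf l$ with $\max_i\sum_{j\ne i}l_{ij}\le\ell$; in particular $\chi_1=1$. There are at most $c\ell^{K^2}$ summands, and $\|\phi_{\mathbf l}\|_\otimes\le c$ by (16).

At distinct points,
$$1-\chi_k(x)\le\sum_i\ \sum_{(l_j)_{j\ne i}:\,\sum_jl_j>\ell}\ \prod_{j\ne i}\phi\big(2^{l_j}(x_i-x_j)\big).$$
We have $\int\phi(2^l(x_i-z))\gamma(dz)\le c2^{-ld}$ for all $l\ge0$ and $x_i\in\mathcal X$. Ties have probability at most $K^22^{-\ell d}$. Therefore $\int(1-\chi_k)\,d\gamma^{\otimes k}\le c\kappa$.

Let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree less than $K$. For $f\in\mathcal P$ put
$$\Lambda_{f,v}(x,y)=\prod_{i=1}^kL_{af(x_i),a^2v}(y_i).$$
This is a polynomial of degree at most $2K$ in the coefficients of $f$. By interpolation there are a finite set $\mathcal F\subset\mathcal P$ and polynomials $I_g$ on $\mathcal P$, $g\in\mathcal F$, depending only on $K$ and $d$, such that
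$$\Lambda_{f,0}=\sum_{g\in\mathcal F}I_g(f)\Lambda_{g,0}\qquad(f\in\mathcal P).$$
Only functions from $\mathcal F$ will occur in the states. Multiplication by a fixed cutoff function gives their extensions.

For distinct $x_1,\dots,x_k$ the polynomials
$$e_i^x(z)=\prod_{j\ne i}\frac{\langle z-x_j,x_i-x_j\rangle}{\|x_i-x_j\|^2}$$
satisfy $e_i^x(x_j)=1_{\{i=j\}}$. With independent uniform signs $\xi_i$, (12) gives $\Lambda_{f,\tau^2}(x,y)=\mathbf E\Lambda_{f+\tau\sum_i\xi_ie_i^x,\,0}(x,y)$. Hence
$$\chi_k(\Lambda_{f,\tau^2}-\Lambda_{f,0})=\sum_{g\in\mathcal F}\Phi_{k,f,g}\,\Lambda_{g,0},\tag{20}$$
where
$$\Phi_{k,f,g}(x)=\chi_k(x)\,\mathbf E\Big\{I_g\Big(f+\tau\sum_i\xi_ie_i^x\Big)-I_g(f)\Big\}.$$
This function is symmetric in $x$, and is set to zero at ties.

Let $U$ be a smooth compactly supported vector field which equals $z/\|z\|^2$ on the support of $\phi$. Where $\phi_{\mathbf l}\ne0$,
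$$\frac{x_i-x_j}{\|x_i-x_j\|^2}=2^{l_{ij}}U\big(2^{l_{ij}}(x_i-x_j)\big).$$
So, for each summand $\phi_{\mathbf l}$ of $\chi_k$, (16) shows that every coefficient of $\tau e_i^x$ agrees on $\{\phi_{\mathbf l}\ne0\}$ with a function of $\otimes$-norm at most $c\tau2^\ell$. The polynomial $I_g(f+\cdot)-I_g(f)$ has no constant term, and $\tau2^\ell\le1$. Submultiplicativity and summation over $\mathbf l$ give
$$\|\Phi_{k,f,g}\|_\otimes\le c\ell^{K^2}\tau2^\ell=cc_4\qquad(f,g\in\mathcal F),$$
with $c$ independent of $c_4$.

For regular $\nu$ and $f\in\mathcal F$, apply Lemma 4.2 (i) to $\Phi_{k,f,g}\cdot(d\nu/d\gamma)^{\otimes k}$, attach the function $g$, and sum over $k$ and $g$. This gives a finitely supported signed measure $\Gamma(\nu,f;\cdot)$ of total mass zero on the pairs $(\nu',g)$ with $\nu'$ regular and $g\in\mathcal F$. By (20),
$$\chi_k\big(Q_{(\nu,f,\tau^2)}^{\otimes k}-Q_{(\nu,f,0)}^{\otimes k}\big)=\int Q_{(\nu',g,0)}^{\otimes k}\,\Gamma(\nu,f;d\nu',dg)\qquad(1\le k\le K).\tag{21}$$
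Choose $c_4$ so that $\|\Gamma(\nu,f;\cdot)\|\le1/2$ always holds.

Let $\pi^*$ be the point mass at any one such pair, and let $\pi$ be the normalization of the finite measure $\sum_{j\ge0}\pi^*|\Gamma|^j$, where $|\Gamma|$ is the variation kernel. Then $\pi|\Gamma|\le\pi$, so $\pi+\pi\Gamma$ is a probability measure. Let $\widetilde\pi_1$ be $\pi$ with $v=\tau^2$ attached. Let $\widetilde\pi_0$ be $\pi+\pi\Gamma$ with $v=0$ attached. Let $\beta$ be $\widetilde\pi_1$ minus the measure $\pi$ with $v=0$ attached. Integrating (21) against $\pi$ proves (19).

*Removal of the defect.* In both cases, for each regular state $(\nu,f,v)$ and each $k$, apply Lemma 4.2 (ii) to $(1-\chi_k)(d\nu/d\gamma)^{\otimes k}$, keeping $f$ and $v$ fixed. Sum over $k$ and integrate against $\beta$. The result is a signed measure $\alpha$ on the states, with total mass zero and $\|\alpha\|\le c\kappa$, such that $\int Q_\theta^{\otimes k}d\alpha$ equals the right side of (19) for $1\le k\le K$. Therefore
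$$\pi_0=\frac{\widetilde\pi_0+\alpha^+}{1+\|\alpha\|/2},\qquad\pi_1=\frac{\widetilde\pi_1+\alpha^-}{1+\|\alpha\|/2}$$
satisfy (17) and (18). ∎

**Proof of Theorem 4.1** Parts (a) and (c) of the proof of Theorem 3.1 use only i.i.d. triples. By (3) we may therefore assume $p<p_0$ and $\delta\le\rho_n$. It remains to prove $R_n^{\rm iid}(\delta)\ge n^{-\varepsilon/2}T$ in two cases:

- Case I: $T=A_n(\delta)\ge r_n$. Here we put $H=1$.
- Case II: $T=r_n$. Here we put $H=1/\lfloor T^{-1/q}\rfloor$ and use no errors.

In both cases $r_n\le T\le\rho_n$, $T\le H^q$ and $H^{-d}\le n$.

*The priors.* Let $\lambda=n^{-2/K}$, and let $\ell$ be the least positive integer with $\rho_n2^{-2b\ell}\le T$. Then $\ell\le c\log n$. Take the cubes of side length $H$ and the functions $G_l$ from part (c). In the concentric half of each cube place $J=\lceil2nH^d/\lambda\rceil$ disjoint open balls with centers $z_j$ and radius $2h$, where $h=HJ^{-1/d}/16\asymp(\lambda/n)^{1/d}$. We call $z_j+h\mathcal X$ a cell and identify it with $\mathcal X$.

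Put $a=c_*h^p$, with $c_*$ small, and $t=a^2\tau^2$. Then
$$t\asymp\lambda^{2p/d}\ell^{-2K^2}T,\qquad\kappa\le c(\log n)^K(T/\rho_n)^{d/(2b)}.\tag{22}$$
In particular, $t/T$ tends to zero at a polynomial rate.

Draw independent uniform bits $\omega_l$. For the cells $j$ of cube $l$, draw states $\theta_j=(\nu_j,f_j,v_j)$ independently from $\pi_{\omega_l}$. Let $\mu$ be the normalization of $\sum_j\nu_j$, and put
$$m(x)=a\sum_jf_j\Big(\frac{x-z_j}h\Big),\qquad\sigma^2=\frac13+t\sum_l\omega_lG_l.$$
At a point $x$ of a cell in cube $l$, let $Y$ have density $L_{m(x),\omega_lt}$. For large $n$ all these distributions belong to $\mathcal D$. Moreover, $\mu$ is at least one quarter of the uniform distribution on the union of the cells.

*The errors in Case I.* In cell $j$ obtain $\overline Y$ from $Y$ by the monotone coupling to $L_{m(x),a^2v_j}$. Given the states, the triples are i.i.d. The error vanishes unless $v_j\ne\omega_l\tau^2$, and by (13) it is at most $ct$. By (18) and Markov's inequality, the cells with errors have total $\mu$-measure at most $c\kappa\log n$, except with prior probability $1/\log n$. Since $T^s(T/\rho_n)^{d/(2b)}=\delta^s$, (22) shows that outside this exception
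$$\mathbf E|\overline Y-Y|^s\le ct^s\kappa\log n\le\delta^s$$
for large $n$, uniformly in $\delta$.

*Poisson sampling.* In Case I consider a Poisson process with intensity $\lambda Q_{\theta_j}$ in cell $j$. In Case II use $\lambda Q_{\theta_j'}$, where $\theta_j'=(\nu_j,f_j,\omega_l\tau^2)$. The total intensity is at least $2n$. So with probability at least $1-e^{-n/4}$ there are at least $n$ points, and then $n$ of them chosen at random are distributed as $\overline D_n$. Any estimate can thus be applied in the Poisson model.

Let $P_0$ and $P_1$ be the distributions of the process with intensity $\lambda Q_\theta$ in one cell, mixed over $\pi_0$ and $\pi_1$. Given $\theta$, the part of this distribution with $k$ points is
$$\sum_{i\ge0}\frac{(-1)^i\lambda^{k+i}}{k!\,i!}\,\nu(\mathcal X)^iQ_\theta^{\otimes k}.$$
Here $\nu(\mathcal X)^iQ_\theta^{\otimes k}$ is a marginal of $Q_\theta^{\otimes(k+i)}$. By (17), all terms with $k+i\le K$ cancel in $P_1-P_0$. Hence $\|P_1-P_0\|\le c\lambda^{K+1}$, and
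$$\|P_1^{\otimes J}-P_0^{\otimes J}\|\le cJ\lambda^{K+1}\le c/n.$$

In Case II let $P_0'$ and $P_1'$ be the corresponding mixtures with $\theta'$ in place of $\theta$. The two states differ with probability at most $c\kappa$, and then their response densities differ by at most $ct$. By convexity, the Kullback–Leibler divergence of $P_\omega'$ from $P_\omega$ is at most $c\lambda\kappa t^2$. For the $J$ cells of a cube it is at most $cnH^d\kappa t^2$. This tends to zero by (22), because
$$nT^{2+d/q}(T/\rho_n)^{d/(2b)}=1.$$
With Pinsker's inequality we conclude, in both cases, that the distributions of the data in cube $l$ under $\omega_l=0$ and $\omega_l=1$ have total variation distance at most $1/2$ for large $n$.

*Conclusion.* The other cubes carry no information on $\omega_l$. So at each point of each cell, every estimate has Bayes squared error at least $t^2/8$. Its Bayes risk in $L_2(\mu)$ is therefore at least $t^2/32$.

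We may truncate estimates to $[1/3,1/3+t]$, so that the loss is at most $t^2$. Accounting for the two exceptional events gives
$$R_n^{\rm iid}(\delta)^2\ge t^2\Big(\frac1{32}-e^{-n/4}-\frac1{\log n}\Big).$$
By (22), $t\ge cn^{-4p/(dK)}(\log n)^{-2K^2}T$. Choosing $K>8p/(d\varepsilon)$ completes the proof. ∎

**Remark 4.1** Independent and dependent errors behave differently under uniform design. Let $X$ be uniform, $\sigma^2$ constant, $p\le1$ and $s=2$. Truncate the $\overline Y_i$ to $[-1,1]$, partition $[0,1]^d$ into $J\asymp n^{2d/(d+4p)}$ congruent cubes, and estimate $\sigma^2$ by
$$\frac J{n(n-1)}\sum_{i<j}(\overline Y_i-\overline Y_j)^2\,1_{\{X_i,X_j\text{ lie in the same cube}\}}.$$
For i.i.d. triples, the indicator has conditional mean $1/J$ given either triple. So the bias is at most $c(J^{-2p/d}+\delta)$ and the variance is at most $c(1/n+J/n^2)$. The resulting rate is $n^{-1/2}+n^{-4p/(d+4p)}+\delta$.

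Part (b) of the proof of Theorem 3.1 applies to the same submodel. For dependent errors it gives the lower bound $c(\delta^2/n)^{2p/(d+4p)}$, which is of larger order when $n^{-1/2}\ll\delta\ll n^{-2p/d}$. A separation of this kind was found by Canonne et al. [3] for robust testing of a Gaussian mean.

**Remark 4.2** Suppose that a fraction of the responses, at most $\delta$ in expectation, is replaced by arbitrary values. The risk bounds of Theorems 2.1, 3.1 and 4.1 then hold with $s=1$, that is, with the rate
$$r_n+\sqrt\delta+(\delta^bn^{-p})^{2/(d+2b)}.$$
For the upper bound, truncate the $\overline Y_i$ to $[-1,1]$, which gives $\mathbf E\Delta_n\le2\delta$.

For the lower bounds, replace each monotone coupling from a density $f$ to a density $g$ by the following rule. Keep $y$ with probability $\min\{1,g(y)/f(y)\}$, and otherwise redraw it from the density proportional to $(g-f)_+$. The result has density $g$. Under the assumptions of (13), every value is changed with probability at most $4\eta$. This bound takes the place of (13), and the proofs are otherwise unchanged.
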